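\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem*{main}{Main Theorem}
\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathsf{A}}
\newcommand{\bT}{\mathsf{T}}
\newcommand{\bG}{\mathsf{G}}
\newcommand{\bC}{\mathsf{C}}

\title{The Exact Reconstruction Threshold for Strand-Symmetric Models of DNA Evolution with Guanine-Cytosine Content Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reconstruction problem asks whether the letters observed far down a tree still carry information about the letter at its root. We study it for the general time-reversible model of DNA evolution under strand symmetry, the symmetry behind Chargaff's parity rule, with arbitrary guanine-cytosine (G-C) content. Suppose that the G-C content relaxes at least twice as fast as the slowest mode of the chain, as happens whenever transitions are at least twice as frequent as transversions. We prove that the Kesten-Stigum bound is then the exact threshold at every degree. More generally, on every tree with arbitrary branch lengths, reconstruction is possible if and only if an explicit electrical network has finite resistance. The factor two is the best possible that does not depend on the G-C content. In particular, for Tamura's model the bound is sharp at all G-C contents if and only if the transition/transversion rate ratio is at least $3$. We also show that at each degree the bound is sharp on a nonempty open set of $4\times4$ rate matrices, with neither symmetry nor reversibility assumed. The main step is a modified logarithmic Sobolev inequality with optimal constant.

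\medskip\noindent
\textbf{Keywords} Kesten-Stigum reconstruction bound $\cdot$ Markov random fields on trees $\cdot$ DNA evolution $\cdot$ Modified logarithmic Sobolev inequality

\smallskip\noindent
\textbf{Mathematics Subject Classification} 60K35 $\cdot$ 82B26 $\cdot$ 92D15
\end{abstract}

\section{Introduction}

\subsection{Ancestral information and the reconstruction problem}

As a lineage splits, its genetic information is copied many times, and each copy is degraded by mutation. The broadcasting process describes the competition between these two effects. Its first ingredient is an irreducible rate matrix $\Q$ on a finite set $\mathcal C$, with stationary distribution $\pi$. Its second is a locally finite rooted tree $\mathbb T=(\mathbb V,\mathbb E,\rho)$ whose edges have lengths $t_e>0$. Infinite trees are assumed to have no leaves. The root letter $\sigma_\rho$ has law $\pi$, and each edge $e$ independently transmits the letter of the parent through the channel $e^{t_e\Q}$. Write $\sigma(n)$ for the letters of the $n$th generation and $W_n^x$ for the law of $\sigma(n)$ given $\sigma_\rho=x$.

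\begin{definition}
The model is \textup{\textbf{reconstructible}} on an infinite tree if $\limsup_{n}d_{TV}(W^x_n,W^y_n)>0$ for some $x,y\in\mathcal C$, and \textup{\textbf{non-reconstructible}} otherwise.
\end{definition}

On the $d$-ary tree, $d\ge2$, all edges have a common length $t$. Let $\gamma$ be the spectral gap, that is, the smallest real part of a nonzero eigenvalue of $-\Q$, and put $\lambda=e^{-\gamma t}$. By \citet{KS}, the model is reconstructible when $d\lambda^2>1$. We call this bound \emph{sharp} on the $d$-ary tree if the model is non-reconstructible for every $t$ with $d\lambda^2\le1$.

\subsection{Existing results}

For the binary symmetric channel the bound is sharp \citep{BRZ}. \citet{EKPS} extended this to general trees, and \citet{PP} found an exact capacity criterion. Sharpness survives a small asymmetry of the binary channel \citep{BCMR}, but not a large one \citep{Mos}.

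For the $q$-state Potts channel, \citet{Sly} proved that the bound is not sharp when $q\ge5$, and that it is sharp for $q=3$ at large degree. \citet{MSS} treated $q=4$ at large degree. Recent preprints remove the degree restriction for $q=3$ and for the ferromagnetic channel with $q=4$, which is the Jukes-Cantor model, and give an $L^3$ capacity criterion for the latter \citep{OAa,OAb,OAc}. All these channels have a uniform stationary distribution, as do the two-block channels studied in \citet{LN19}. For general channels, \citet{RSZ} derived non-rigorous expansions around the uninformative fixed point.

Base frequencies in DNA are not uniform. \citet{LN18} considered the F81 model with
\[
\pi_\bA=\pi_\bT=\frac\theta2,\qquad \pi_\bG=\pi_\bC=\frac{1-\theta}2,
\]
which respects Chargaff's parity rule and allows a G-C content bias. They showed that the bound is not sharp when $\theta(1-\theta)<1/6$. We know of no earlier exact threshold for a standard DNA model with unequal base frequencies.

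\subsection{Motivation and the Main Theorem}

The result of Liu and Ning raises the question of where the threshold lies for a genome with biased composition. The F81 model makes no distinction between transitions ($\bA\leftrightarrow\bG$, $\bT\leftrightarrow\bC$) and the other substitutions, called transversions, although transitions are usually much faster. We show that this distinction changes the answer.

A rate matrix is \emph{strand-symmetric} if it is invariant under the complementation $\bA\leftrightarrow\bT$, $\bG\leftrightarrow\bC$ \citep{Sue}. In the order $\bA,\bT,\bG,\bC$, the general reversible strand-symmetric matrix with positive rates is
\begin{equation}\label{model}
\Q=\frac12\begin{pmatrix}
*&r_3\theta&r_1(1-\theta)&r_2(1-\theta)\\
r_3\theta&*&r_2(1-\theta)&r_1(1-\theta)\\
r_1\theta&r_2\theta&*&r_4(1-\theta)\\
r_2\theta&r_1\theta&r_4(1-\theta)&*
\end{pmatrix},
\end{equation}
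where $\theta\in(0,1)$, $r_1,\dots,r_4>0$, and the rows sum to zero. The centered indicator of $\{\bG,\bC\}$ is an eigenfunction of $-\Q$ with eigenvalue
\[
\beta=\frac{r_1+r_2}2\ \ge\ \gamma .
\]
Thus $\beta$ is the relaxation rate of the G-C content.

The choice $r_1=\kappa\ge1$, $r_2=r_3=r_4=1$ gives the model of \citet{Tam}, which is the HKY85 model under Chargaff's rule. It has $\gamma=1$ and $\beta=(\kappa+1)/2$. For $\kappa=1$ it is the model of Liu and Ning.

Let $|u|$ be the total length of the path from $\rho$ to a vertex $u$. Give the edge from a parent $w$ to its child $u$ the resistance $e^{2\gamma|u|}-e^{2\gamma|w|}$. Let $\cR(\mathbb T)$ be the effective resistance from $\rho$ to the set of leaves $\partial\mathbb T$ if $\mathbb T$ is finite, and from $\rho$ to infinity otherwise. Mutual information is denoted by $I$.

\begin{main}
Let $\Q$ be of the form \eqref{model}.
\begin{enumerate}[(a)]
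\item Suppose that $\beta\ge2\gamma$. There are $c,K>0$, depending only on $\Q$, such that for every finite tree with arbitrary branch lengths
\[
\frac{c}{1+\cR(\mathbb T)}\le I(\sigma_\rho;\sigma_{\partial\mathbb T})\le\frac{K}{1+\cR(\mathbb T)} .
\]
On an infinite tree, the model is reconstructible if and only if $\cR(\mathbb T)<\infty$. In particular, the Kesten-Stigum bound is sharp for every $d$.
\item For all values of the parameters, the model is non-reconstructible on the $d$-ary tree when
\[
t\ge t_*:=\frac{\log d}{\min\{2\gamma,\beta\}} .
\]
For each $\varepsilon\in(0,1)$ there is $\theta_0=\theta_0(d,\varepsilon)>0$ such that the model is reconstructible when $t\le(1-\varepsilon)t_*$ and $\min\{\theta,1-\theta\}\le\theta_0$. For such $\theta$, the bound is therefore not sharp if $\beta<2(1-\varepsilon)\gamma$.
\end{enumerate}
\end{main}

\begin{corollary}\label{cor}
\begin{enumerate}[(a)]
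\item If, in stationarity, transitions occur at least twice as often as transversions, then part (a) of the Main Theorem applies, whatever the G-C content.
\item Fix $d$. In Tamura's model the bound is sharp for all $\theta\in(0,1)$ if and only if $\kappa\ge3$.
\end{enumerate}
\end{corollary}

For Tamura's model we can go below $\kappa=3$ when the bias is not extreme.

\begin{theorem}\label{thm:tamura}
In Tamura's model with $1\le\kappa<3$, put $\lambda_d=d^{-1/2}$ and $\mu_d=d^{-(\kappa+1)/4}$. The bound is sharp on the $d$-ary tree if
\begin{equation}\label{tamcond}
\theta(1-\theta)>\frac{(1+\lambda_d)(d\mu_d-1)^2}{2d\,(1+\lambda_d-2\mu_d)^2}.
\end{equation}
In particular, it is sharp on the binary tree whenever $\kappa\ge2$ and $0.07\le\theta\le0.93$.
\end{theorem}

Reversibility and strand symmetry hold only approximately in nature. Neither is needed exactly.

\begin{theorem}\label{thm:open}
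Fix $d$. Let $\Q_0$ be of the form \eqref{model} with $r_1\ne r_2$, and suppose that it satisfies either $\beta\ge2\gamma$ or the hypotheses of Theorem \ref{thm:tamura}. Then the bound is sharp on the $d$-ary tree throughout a neighborhood of $\Q_0$ in the twelve-dimensional space of all $4\times4$ rate matrices.
\end{theorem}

These results also locate a phase transition in phylogenetics. For a reversible model, a binary phylogeny with $n$ leaves can be recovered from $O(\log n)$ sites if its branch lengths lie on a fixed grid and below $\log2/(2\gamma)$ \citep{Roch}. Polynomially many sites are needed in general once branch lengths may exceed the reconstruction threshold \citep{MRS}. For the models shown here to have a sharp bound at $d=2$, these two critical lengths coincide.

We do not determine the whole phase diagram. When $\beta<2\gamma$, outside the cases above, we show only that reconstruction holds for $t<\log d/(2\gamma)$ and fails for $t\ge\log d/\beta$.

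\subsection{Proof sketch}

Mutual information is subadditive over the children of a vertex, so non-reconstruction follows if relative entropy decays fast enough along an edge. This is the strategy of \citet{GP}; see also \citet{FK}. To reach the Kesten-Stigum bound, entropy must decay at the rate $2\gamma$ of the linearized dynamics, starting from \emph{every} distribution. We prove this when $\beta\ge2\gamma$, with an additional quadratic term. That term turns the recursion for information into the series and parallel laws for resistances, in the spirit of \citet{PP}.

If the entropy inequality failed, there would be a nonconstant solution of
\[
\Q v+e^{-v}\Q e^{v}+\alpha v=\text{constant}
\]
with $\alpha$ only slightly above $2\gamma$. Passing to such an Euler-Lagrange equation is a standard step for logarithmic Sobolev inequalities \citep{DS,BT}. The new work lies in excluding solutions.

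We split $v$ into parts that are even and odd under complementation, and eliminate $r_3$ and $r_4$ from the equations. An inequality for hyperbolic functions then shows that, if $\alpha\le\beta$, the base pair on which $v$ has the larger odd part has the smaller even part. With this sign known, the odd equations and the spectral gap force $\alpha>2\gamma$. A quantitative version of the argument gives the required contradiction.

\subsection{Organization of the paper}

Section \ref{sec:prep} fixes notation and proves the hyperbolic inequality. Section \ref{sec:ent} proves the entropy inequality. Section \ref{sec:rec} derives three recursions on the tree, one for each theorem. The proofs are completed in Section \ref{sec:proof}.

\section{Preparation}\label{sec:prep}

\subsection{Notations}

Encode $\bA,\bT,\bG,\bC$ as $(1,+),(1,-),(2,+),(2,-)$. We call the first coordinate the \emph{pair} and the second the \emph{sign}. For $i\in\{1,2\}$, the other index is always denoted by $j$. Put
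\[
p_1=\theta,\quad p_2=1-\theta,\quad b_i=\beta p_j,\quad k_1=r_3p_1,\quad k_2=r_4p_2,\quad \omega=\frac{r_1-r_2}{r_1+r_2}\in(-1,1).
\]
Then $\pi(i,s)=p_i/2$ and $b_1+b_2=\beta$, and the chain jumps from $(i,s)$
\begin{equation}\label{rates}
\text{to }(j,\pm s)\text{ at rate }b_i\frac{1\pm\omega}2,\qquad\text{to }(i,-s)\text{ at rate }\frac{k_i}2 .
\end{equation}
Write $\pi(f)=\sum_x\pi_xf(x)$ and $\|f\|^2=\pi(f^2)$. The Dirichlet form is
\[
\cE(f,g)=-\pi(g\,\Q f)=\frac12\sum_{x,y}\pi_xQ_{xy}(f(x)-f(y))(g(x)-g(y)).
\]
An odd function $\psi(i,s)=sh_i$ has mean zero, so
\begin{equation}\label{gap}
\cE(\psi,\psi)=\beta p_1p_2\,(h_1^2+h_2^2-2\omega h_1h_2)+\sum_ip_ik_ih_i^2\ \ge\ \gamma\sum_ip_ih_i^2 .
\end{equation}
A \emph{density} is a function $R\ge0$ with $\pi(R)=1$, and its entropy is $H(R)=\pi(R\log R)$. We set
\[
\alpha_0=\min\{2\gamma,\beta\}.
\]
The letters $c$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\Q$.

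\subsection{Preliminary analyses}

For $x>0$ write $S=\sinh x$ and $C=\cosh x$, and define
\[
\tau(x)=\frac{S^2}{x+SC},\qquad \varphi(x)=\frac{xC+S}{x+SC},\qquad \eta(x)=\frac xS .
\]
These functions extend smoothly to $0$, with $\tau(0)=0$ and $\varphi(0)=\eta(0)=1$. We have $0\le\tau\le1$, and $C^2-S^2=1$ gives
\begin{equation}\label{ident}
C-\tau S=\varphi,\qquad S-\tau C=\tau\eta,\qquad 1+x\tau=\varphi C .
\end{equation}
Since $(x+SC)'=2C^2$, we also have
\begin{equation}\label{deriv}
\tau'=\frac{2xSC}{(x+SC)^2},\qquad \varphi'=\frac{x^2S-xS^2C}{(x+SC)^2},\qquad(\tau\eta)'=\frac{S^2C+x^2C-xS^3}{(x+SC)^2}.
\end{equation}

\begin{lemma}\label{lem:hyp}
For $x\ge y\ge0$,
\[
\varphi(y)-\varphi(x)\ \ge\ \tau(x)\tanh y\,\bigl(\eta(y)-\eta(x)\bigr)\ \ge\ \tau(y)\tanh x\,\bigl(\eta(y)-\eta(x)\bigr)\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
The last two inequalities hold because $\eta$ decreases and $\tau(x)/\tanh x=SC/(x+SC)$ increases. For the first, we may assume $y>0$ by continuity. After multiplication by $\cosh y$ it reads $B(x)\ge0$, where
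\[
B(x)=(\varphi(y)-\varphi(x))\cosh y-y\,\tau(x)+\tau(x)\eta(x)\sinh y .
\]
Here $B(y)=0$, and \eqref{deriv} gives
\begin{equation}\label{Bprime}
(x+SC)^2B'(x)=xS^2\cosh(x-y)-x^2\sinh(x-y)+S^2C\sinh y-2xySC .
\end{equation}

By the weighted inequality of arithmetic and geometric means,
\[
(SC^{-1/3})'=\tfrac23C^{2/3}+\tfrac13C^{-4/3}\ge1,\qquad (SC^{-2/3})'=\tfrac13C^{1/3}+\tfrac23C^{-5/3}\ge C^{-1}.
\]
The first of these gives Lazarevi\'c's inequality $S\ge xC^{1/3}$. With $V(x)=SC^{-2/3}$, it follows that
\[
\frac{S^2}{xC}\ge V(x)\qquad\text{and}\qquad V(y)\ge\frac{y^2}{\sinh y}.
\]
The second gives
\[
V(x)-V(y)\ge\int_y^x\frac{du}{\cosh u}\ge\int_y^x\frac{\cosh y}{\cosh^2u}\,du=\frac{\sinh(x-y)}{C}.
\]
Combining these three estimates,
\[
xS^2-x^2\sinh(x-y)=x^2C\left(\frac{S^2}{xC}-\frac{\sinh(x-y)}C\right)\ge\frac{x^2y^2C}{\sinh y}.
\]
As $\cosh(x-y)\ge1$, the right side of \eqref{Bprime} is at least $C\,(S\sinh y-xy)^2/\sinh y\ge0$. Hence $B(x)\ge0$ for $x\ge y$.
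\end{proof}

\subsection{An equivalent condition for non-reconstruction}

Let $R_n(x)=\mathbf P(\sigma_\rho=x\mid\sigma(n))/\pi_x$. This is a random density, and $I(\sigma_\rho;\sigma(n))=\E H(R_n)$. The following standard fact holds for any channel with a positive stationary distribution.

\begin{lemma}\label{lem:equiv}
Non-reconstruction is equivalent to $\E H(R_n)\to0$, and also to $\E\|R_n-1\|^2\to0$.
\end{lemma}

\begin{proof}
We have $\E|R_n(x)-1|=2d_{TV}(W_n^x,\sum_y\pi_yW_n^y)$. Since $R_n$ is bounded, each of the three conditions says that $R_n\to1$ in probability.
\end{proof}

\section{Entropy analysis}\label{sec:ent}

We first show that the Euler-Lagrange equation has no nonconstant solution at $\alpha=\alpha_0$, and only small ones slightly above $\alpha_0$.

\begin{lemma}\label{lem:rigid}
There is $c_0=c_0(\Q)>0$ with the following property. Let $\varepsilon\in[0,1]$ and $\alpha=\alpha_0+\varepsilon$. If $v:\mathcal C\to\mathbb R$ satisfies
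\begin{equation}\label{EL}
\Q v+e^{-v}\Q e^v+\alpha v=\Lambda
\end{equation}
for a constant $\Lambda$, and $L=\max v-\min v$, then $\varepsilon\ge c_0L^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: an a priori bound.} Assume $L>0$, and let $q$ be the smallest off-diagonal entry of $\Q$. Evaluating \eqref{EL} at a maximum and at a minimum of $v$ gives
\[
q(e^L-1)+\alpha\min v\le\Lambda\le\alpha\max v .
\]
Hence $L\le L_0:=2(\alpha_0+1)/q$. By decreasing $c_0$, we may therefore assume that $\varepsilon\le\beta e^{-2L_0}/2$.

\emph{Step 2: even and odd parts.} Write $v(i,s)=\ell_i+sh_i$. Exchanging the two letters of one pair preserves the form \eqref{rates}, with $\omega$ replaced by $-\omega$. Exchanging the two pairs also preserves it. So we may assume $h_1\ge h_2\ge0$.

Put $\delta_i=\ell_i-\ell_j$ and $\delta=\delta_1=-\delta_2$, and note that $|\delta|\le L_0$ and $2h_1\le L_0$. Let $S_i,C_i,\tau_i,\varphi_i,\eta_i$ be the values of $\sinh,\cosh,\tau,\varphi,\eta$ at $h_i$. By \eqref{rates},
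\begin{align*}
(\Q v)(i,s)&=b_i\bigl(-\delta_i+s(\omega h_j-h_i)\bigr)-sk_ih_i,\\
(e^{-v}\Q e^v)(i,s)&=b_i\bigl(e^{-\delta_i}(C_i-sS_i)(C_j+s\omega S_j)-1\bigr)+k_i(S_i^2-sS_iC_i).
\end{align*}
The odd and even parts of \eqref{EL} are therefore
\begin{align}
\alpha h_i&=b_i\bigl[h_i-\omega h_j+e^{-\delta_i}(S_iC_j-\omega C_iS_j)\bigr]+k_i(h_i+S_iC_i),\label{odd}\\
\Lambda&=\alpha\ell_i+b_i\bigl[-\delta_i+e^{-\delta_i}(C_iC_j-\omega S_iS_j)-1\bigr]+k_iS_i^2 .\label{even}
\end{align}

\emph{Step 3: control of $\delta$.} Since $k_iS_i^2=\tau_ik_i(h_i+S_iC_i)$, we can use \eqref{odd} to eliminate $k_i$ from \eqref{even}. The result is
\begin{equation}\label{elim}
\Lambda=\alpha(\ell_i+h_i\tau_i)+b_i\bigl[-\delta_i+(e^{-\delta_i}-1)N_i+\Psi_i+h_j\tau_j-h_i\tau_i\bigr],
\end{equation}
where
\[
N_i=(C_i-\tau_iS_i)C_j-\omega(S_i-\tau_iC_i)S_j,\qquad \Psi_i=N_i-1-h_j\tau_j+\omega\tau_ih_j .
\]
By \eqref{ident} and $h_j=\eta_jS_j$,
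\[
\Psi_i=C_j\bigl[\varphi_i-\varphi_j+\omega\,\tau_i\tanh h_j\,(\eta_j-\eta_i)\bigr].
\]
As $|\omega|<1$, Lemma \ref{lem:hyp} with $x=h_1$ and $y=h_2$ gives
\begin{equation}\label{signs}
\Psi_1\le0\le\Psi_2 .
\end{equation}
Moreover, $N_i$ is a convex combination of the two numbers $\cosh(h_i\pm h_j)-\tau_i\sinh(h_i\pm h_j)$. Since $0\le\tau_i\le1$, we get $N_i\ge e^{-L_0}$.

Put $D=h_1\tau_1-h_2\tau_2$, which lies in $[0,h_1]$ because $\tau$ is increasing. Subtracting the two equations \eqref{elim} and using $b_1+b_2=\beta$, we obtain
\begin{equation}\label{key}
(\beta-\alpha)\delta+b_1N_1(1-e^{-\delta})+b_2N_2(e^\delta-1)=(\alpha-\beta)D+b_1\Psi_1-b_2\Psi_2 .
\end{equation}
Recall that $\alpha-\beta\le\varepsilon$. The left side of \eqref{key} equals $m\delta$ for some
\[
m\ge\beta e^{-2L_0}-\varepsilon\ge\beta e^{-2L_0}/2 .
\]
By \eqref{signs}, the right side is at most $\varepsilon D\le\varepsilon L_0$. Its absolute value is at most $Kh_1$, because $D,\Psi_1,\Psi_2$ are smooth in $(h_1,h_2)$ and vanish at the origin. Therefore
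\begin{equation}\label{delta}
\delta\le K\varepsilon\qquad\text{and}\qquad L\le|\delta|+2h_1\le Kh_1 .
\end{equation}
In particular, $h_1>0$.

\emph{Step 4: the spectral gap.} Multiply \eqref{odd} by $p_ih_i$ and sum over $i$. With $\psi(i,s)=sh_i$, this gives
\begin{equation}\label{test}
\alpha\|\psi\|^2=\cE(\psi,\psi)+\beta p_1p_2\,U(\delta)+\sum_ip_ik_ih_iS_iC_i,
\end{equation}
where
\[
U(\delta)=\frac{1+\omega}2\sinh(h_1-h_2)\,(e^{-\delta}h_1-e^\delta h_2)+\frac{1-\omega}2\sinh(h_1+h_2)\,(e^{-\delta}h_1+e^\delta h_2).
\]
If $\delta\le0$, then
\[
e^{-\delta}h_1-e^\delta h_2\ge h_1-h_2,\qquad e^{-\delta}h_1+e^\delta h_2\ge h_1+h_2-\delta(h_1-h_2)\ge h_1+h_2,
\]
and so $U(\delta)\ge U(0)$. If $\delta>0$, then $U(\delta)\ge U(0)-K\delta h_1^2$. In both cases, \eqref{delta} and the inequality $\sinh x\ge x$ for $x\ge0$ yield
\[
U(\delta)\ge h_1^2+h_2^2-2\omega h_1h_2-K\varepsilon h_1^2 .
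\]
Also $h_iS_iC_i\ge h_i^2+\frac23h_i^4$. Substituting into \eqref{test} and applying \eqref{gap},
\[
\alpha\|\psi\|^2\ge2\cE(\psi,\psi)+ch_1^4-K\varepsilon h_1^2\ge2\gamma\|\psi\|^2+ch_1^4-K\varepsilon h_1^2 .
\]
Since $\alpha-2\gamma\le\varepsilon$ and $\|\psi\|^2\le h_1^2$, we conclude that $\varepsilon\ge ch_1^2$. The second bound in \eqref{delta} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:mlsi}
For every $\Q$ of the form \eqref{model} there is $c_1>0$ such that all positive densities $R$ satisfy
\[
\cE(R,\log R)\ \ge\ \min\{2\gamma,\beta\}\,H(R)+c_1H(R)^2 .
\]
\end{theorem}

\begin{proof}
Choose $c_1\le c_0$ so small that $2c_1H(R)\le1$ for every density $R$. Suppose that
\[
F(R)=\cE(R,\log R)-\alpha_0H(R)-c_1H(R)^2
\]
takes a negative value. All rates are positive and $\max R\ge1$, so $F(R)\to\infty$ as $\min R\to0$. Thus $F$ attains its minimum at a positive density $R=e^v$. Since $F(1)=0$, the function $v$ is not constant.

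By reversibility, the gradient of $\cE(R,\log R)$ in $L^2(\pi)$ is $-\Q v-e^{-v}\Q e^v$. The gradient of $H$ is $v+1$. The Lagrange condition is therefore \eqref{EL}, with $\varepsilon=2c_1H(R)$.

The function $g(u)=\log\pi(e^{uv})$ vanishes at $0$ and $1$. Its second derivative is the variance of $v$ under a tilted measure, so it is at most $L^2/4$. Hence
\[
H(R)=g'(1)=\int_0^1ug''(u)\,du\le L^2/8 .
\]
It follows that $\varepsilon\le c_0L^2/4$, contradicting Lemma \ref{lem:rigid}.
\end{proof}

Expanding around $R=1$ shows that the coefficient of $H(R)$ can never exceed $2\gamma$. So Theorem \ref{thm:mlsi} identifies the modified logarithmic Sobolev constant exactly when $\beta\ge2\gamma$.

\section{Recursive formulas}\label{sec:rec}

\subsection{Information recursion}

Let $\cR_0(\mathbb T)$ be defined like $\cR(\mathbb T)$, with $2\gamma$ replaced by $\alpha_0$.

\begin{lemma}\label{lem:info}
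Let $\Q$ be of the form \eqref{model}. For every finite tree,
\[
\frac c{1+\cR(\mathbb T)}\le I(\sigma_\rho;\sigma_{\partial\mathbb T})\le\frac K{1+\cR_0(\mathbb T)} .
\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} For a vertex $u$, let $Y_u$ be the letters at the leaves of its subtree. Let $R_u$ be the posterior density of $\sigma_u$ given $Y_u$, and put $I_u=I(\sigma_u;Y_u)$. Let $w$ be the parent of $u$. By Bayes' rule, the posterior density of $\sigma_w$ given $Y_u$ is $e^{(|u|-|w|)\Q}R_u$.

Put $\iota(t)=\E H(e^{t\Q}R_u)$. For $t>0$, Theorem \ref{thm:mlsi} and Jensen's inequality give
\[
\iota'(t)=-\E\,\cE\bigl(e^{t\Q}R_u,\log e^{t\Q}R_u\bigr)\le-\alpha_0\iota(t)-c_1\iota(t)^2 .
\]
Thus $(1/\iota)'\ge\alpha_0/\iota+c_1$ wherever $\iota>0$. Integrating over $[0,|u|-|w|]$, with $1/0=\infty$, we get
\begin{equation}\label{series}
\frac{e^{\alpha_0|w|}}{I(\sigma_w;Y_u)}\ge\frac{e^{\alpha_0|u|}}{I_u}+\frac{c_1}{\alpha_0}\bigl(e^{\alpha_0|u|}-e^{\alpha_0|w|}\bigr).
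\end{equation}
The variables $Y_u$ of the children of $w$ are independent given $\sigma_w$, so
\begin{equation}\label{parallel}
I_w\le\sum_{u\text{ child of }w}I(\sigma_w;Y_u).
\end{equation}
Compare \eqref{series} and \eqref{parallel} with the series and parallel laws. By induction from the leaves, $e^{\alpha_0|w|}/I_w$ is at least $c_1/\alpha_0$ times the effective resistance from $w$ to the leaves in its subtree. At the root this says $\cR_0(\mathbb T)I_\rho\le\alpha_0/c_1$. Together with $I_\rho\le\log4$, it proves the upper bound.

\emph{Lower bound.} We use the weighted linear estimator of \citet{EKPS}. Take $f$ with $\Q f=-\gamma f$ and $\|f\|=1$. Let $a_u$ be the current entering $u$ in the unit current flow from $\rho$ to the leaves, and put
\[
Z=\sum_{u\in\partial\mathbb T}a_ue^{\gamma|u|}f(\sigma_u)=f(\sigma_\rho)+\sum_{(w,u)\in\mathbb E}a_u\bigl(e^{\gamma|u|}f(\sigma_u)-e^{\gamma|w|}f(\sigma_w)\bigr).
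\]
By the Markov property, the terms on the right are orthogonal. The last bracket has second moment $e^{2\gamma|u|}-e^{2\gamma|w|}$. Hence $\E[Zf(\sigma_\rho)]=1$ and $\E Z^2=1+\cR(\mathbb T)$. The Cauchy-Schwarz and Pinsker inequalities now give
\[
\frac1{1+\cR(\mathbb T)}\le\E\Bigl[\E\bigl(f(\sigma_\rho)\mid Y_\rho\bigr)^2\Bigr]\le2\max_xf(x)^2\,I_\rho .\qedhere
\]
\end{proof}

\subsection{Divergence recursion for Tamura's model}

In Tamura's model put $\lambda=e^{-t}$ and $\mu=\lambda^{(\kappa+1)/2}$. An edge of length $t$ copies the letter with probability $\mu$. With probability $\lambda-\mu$ it keeps the sign and redraws the pair from $(p_1,p_2)$. Otherwise it redraws the letter from $\pi$. In particular, the signs form a binary symmetric broadcasting process with eigenvalue $\lambda$. Set
\[
\nu=\frac{1+\lambda}2-\mu,\qquad\xi=\frac{\mu(\mu+\nu)}{\nu^2\theta(1-\theta)},\qquad\Gamma=d\mu\,\frac{\sqrt{1+\xi}-1}{\sqrt{1+\xi}+1}.
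\]
We show that two letters of the same sign become indistinguishable when $\Gamma<1$. The contraction estimate is a version of the two-state bound of \citet{Mar}.

\begin{lemma}\label{lem:tam}
If $\Gamma<1$ and $d\lambda^2\le1$, then Tamura's model is non-reconstructible on the $d$-ary tree.
\end{lemma}

\begin{proof}
For $n\ge1$ let $J_n=\sum(W_n^\bA-W_n^\bG)\log(W_n^\bA/W_n^\bG)<\infty$, where the sum is over configurations. This divergence is additive over products. For $x\in\{\bA,\bG\}$, the law $W^x_{n+1}$ is the $d$-fold product of
\[
\widetilde W^x=\mu W_n^x+\nu\bigl(\theta W_n^\bA+(1-\theta)W_n^\bG\bigr)+\frac{1-\lambda}2\bigl(\theta W_n^\bT+(1-\theta)W_n^\bC\bigr).
\]
Thus $\widetilde W^\bA-\widetilde W^\bG=\mu(W_n^\bA-W_n^\bG)$. Deleting the common last term moves the ratio $\widetilde W^\bA/\widetilde W^\bG$ away from $1$. So, with $z=\log(W_n^\bA/W_n^\bG)$,
\[
\Bigl|\log\frac{\widetilde W^\bA}{\widetilde W^\bG}\Bigr|\le|g(z)|,\qquad g(z)=\log\frac{a_{11}e^z+a_{12}}{a_{21}e^z+a_{22}},\qquad(a_{kl})=\begin{pmatrix}\mu+\nu\theta&\nu(1-\theta)\\ \nu\theta&\mu+\nu(1-\theta)\end{pmatrix}.
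\]
We have $g(0)=0$ and
\[
0\le g'(z)\le\frac{a_{11}a_{22}-a_{12}a_{21}}{(\sqrt{a_{11}a_{22}}+\sqrt{a_{12}a_{21}})^2}=\frac{\sqrt{1+\xi}-1}{\sqrt{1+\xi}+1}.
\]
Therefore $J_{n+1}\le\Gamma J_n$. By Pinsker's inequality, $\varepsilon_n=d_{TV}(W_n^\bA,W_n^\bG)\to0$. By strand symmetry, $d_{TV}(W_n^\bT,W_n^\bC)=\varepsilon_n$ as well.

Consequently, the law of $\sigma(k+n)$ given $\sigma(k)$ is within $d^k\varepsilon_n$ of a law that depends only on the signs in $\sigma(k)$. Let $\Delta_k$ be the total variation distance between the laws of these signs given the two root signs. Then for all $x,y$,
\[
d_{TV}(W^x_{k+n},W^y_{k+n})\le2d^k\varepsilon_n+\Delta_k .
\]
When $d\lambda^2\le1$, we have $\Delta_k\to0$ by \citet{BRZ}. Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Moment recursion for nearby channels}

We next transfer non-reconstruction from one channel to its neighbors. The scheme, a second order recursion combined with continuity at a finite depth, is the one used by \citet{BCMR} for two states.

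\begin{lemma}\label{lem:local}
Let $\Q_0$ be of the form \eqref{model}, and suppose that its gap is a simple eigenvalue of $-\Q_0$ with an odd eigenfunction. Suppose that $\M_0=e^{t\Q_0}$ is non-reconstructible on the $d$-ary tree. Then so is every stochastic matrix $\M$ sufficiently close to $\M_0$ whose second eigenvalue $\lambda$ satisfies $d\lambda^2\le1$.
\end{lemma}

\begin{proof}
In this proof, constants depend only on $\M_0$ and $d$, and $\pi$ is the stationary distribution of $\M$. Near $\M_0$ the eigenvalue $\lambda$ is real and simple, with an eigenfunction $f$ of norm one. Write each function $X$ with $\pi(X)=0$ as $X=a(X)f+X^\perp$, where $X^\perp$ lies in the complementary $\M$-invariant subspace. All these objects can be chosen to depend continuously on $\M$.

The matrix $\M_0$ is self-adjoint, and it satisfies $d\lambda^2\le1$ because it is non-reconstructible. Hence there is $\zeta<1$ such that, for $\M$ near $\M_0$,
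\begin{equation}\label{contr}
d\|\M X^\perp\|^2\le\zeta\|X^\perp\|^2,\qquad d\|\M X\|^4\le\zeta\|X\|^4 .
\end{equation}
Put $X_n=R_n-1$ and
\[
y_n=\E\,a(X_n)^2,\qquad z_n=\E\bigl(\|X_n^\perp\|^2+\|X_n\|^4\bigr),\qquad x_n=y_n+z_n .
\]

Let $Y_1,\dots,Y_d$ be independent copies of $\M X_n$; they have mean zero. For a polynomial $g$ with $g(0)=0$, Bayes' rule gives $\E g(X_{n+1})=\E G(Y_1,\dots,Y_d)$, where
\[
G=Z\,g\Bigl(Z^{-1}\prod_{i=1}^d(1+Y_i)-1\Bigr),\qquad Z=\pi\Bigl(\prod_{i=1}^d(1+Y_i)\Bigr).
\]
The entries of $\M$ are bounded below, so the functions $1+Y_i$ are bounded away from $0$ and $\infty$. On this convex range, $G$ has bounded derivatives of each order.

By inclusion-exclusion, $G=\sum_{\emptyset\ne A\subseteq\{1,\dots,d\}}G_A$, where $G_A$ depends only on $(Y_i)_{i\in A}$ and vanishes if one of these is zero. Here $G_{\{i\}}=g(Y_i)$. Removing from $G_A$ its linear part in $Y_i$, successively for each $i\in A$, does not change its expectation. By Taylor's theorem, what remains is $O(\prod_{i\in A}\|Y_i\|^2)$. Thus $\E G_A=O(x_n^{|A|})$. Taking $g(X)=\|X^\perp\|^2+\|X\|^4$ and using \eqref{contr}, we obtain
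\begin{equation}\label{zrec}
z_{n+1}\le\zeta z_n+Kx_n^2 .
\end{equation}

Now take $g=a^2$. Replacing $G_{\{1,2\}}$ by its Taylor term of bidegree $(2,2)$ changes its expectation by $O(x_n\E\|Y_1\|^3)$. Replacing each $Y_i$ by $a(Y_i)f$ in that term costs a further $O(x_n\E[\|Y_1\|\|Y_1^\perp\|])$. Both errors are $O(x_n^{3/2}z_n^{1/2})$ by the Cauchy-Schwarz inequality. So
\[
\E G_{\{1,2\}}=b(\M)\lambda^4y_n^2+O(x_n^{3/2}z_n^{1/2}),
\]
where $b(\M)$ is the coefficient of $u^2w^2$ in $G(uf,wf,0,\dots,0)$.

At $\M_0$ we have $a(X)=\pi(fX)$, and $\pi(f^3)=0$ because $f$ is odd. Hence
\[
G(uf,wf,0,\dots,0)=\frac{(u+w)^2}{1+uw},
\]
and $b(\M_0)=-2$. By continuity, $b(\M)\le-1$ near $\M_0$. Since $d\lambda^2\le1$, it follows that
\begin{equation}\label{yrec}
y_{n+1}\le y_n-cy_n^2+Kx_n^{3/2}z_n^{1/2}+Kx_n^3 .
\end{equation}

Fix the constants $c,K$ in \eqref{zrec} and \eqref{yrec}. Put $\epsilon=c/(4K)$ and $V_n=y_n+\epsilon z_n$. We have
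\[
\epsilon Kx_n^2\le\tfrac c2(y_n^2+z_n^2),\qquad Kx_n^{3/2}z_n^{1/2}\le\tfrac12\epsilon(1-\zeta)z_n+O(x_n^3),
\]
and therefore
\[
V_{n+1}\le V_n-\tfrac c2y_n^2-\tfrac12\epsilon(1-\zeta)z_n+\tfrac c2z_n^2+O(x_n^3).
\]
So there are $v_0,c'>0$, independent of $\M$, such that $V_n\le v_0$ implies $V_{n+1}\le V_n-c'V_n^2$.

For $\M_0$, Lemma \ref{lem:equiv} provides $n_0\ge1$ with $V_{n_0}<v_0$. As $V_{n_0}$ is continuous in $\M$, the same inequality holds near $\M_0$. Then $V_n\to0$, and Lemma \ref{lem:equiv} gives non-reconstruction.
\end{proof}

\section{Proof of the Main Theorem and its extensions}\label{sec:proof}

\begin{proof}[Proof of the Main Theorem]
(a) If $\beta\ge2\gamma$, then $\alpha_0=2\gamma$ and $\cR_0=\cR$, so the two-sided estimate is Lemma \ref{lem:info}. For an infinite tree, apply it to the first $n$ generations. Their effective resistance increases to $\cR(\mathbb T)$, and Lemma \ref{lem:equiv} gives the criterion. On the $d$-ary tree,
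\[
\cR(\mathbb T)=(1-\lambda^2)\sum_{k\ge1}(d\lambda^2)^{-k},
\]
which is finite exactly when $d\lambda^2>1$.

(b) The same computation gives $\cR_0(\mathbb T)=\infty$ when $t\ge t_*$. Non-reconstruction then follows from Lemmas \ref{lem:info} and \ref{lem:equiv}.

Now let $t\le(1-\varepsilon)t_*$. By (a), we may assume $\alpha_0=\beta$. We follow the idea of \citet{Mos} and include the argument for its uniformity in the parameters. The pairs form a two-state broadcasting process. In it, each edge copies with probability $e^{-\beta t}\ge d^{\varepsilon-1}$, and otherwise redraws from $(p_1,p_2)$. Call a pair of probability $p=\min\{p_1,p_2\}$ \emph{rare}, and the other \emph{common}.

Let $Z_k$ be the Galton-Watson process with offspring law $\mathbf{Bin}(d,d^{\varepsilon-1})$. It is supercritical, so $Z_k\to\infty$ with some probability $2a>0$. Fix $k$ such that
\[
\mathbf P\bigl(\mathbf{Bin}(Z_k,a)\ge2\bigr)\ge a .
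\]
Both $a$ and $k$ depend only on $d$ and $\varepsilon$.

Given $\sigma(nk)$, mark the rare vertices of generation $nk$. Working upward in steps of $k$ generations, mark a vertex if at least two of its descendants $k$ generations below are marked. By induction and the choice of $k$, a rare root is marked with probability at least $a$.

Let $g_n$ be the probability that a common root is marked. Each of its descendants in generation $k$ is rare with probability at most $p$. Given $\sigma(k)$, the marks of these descendants are independent. Hence
\[
g_0=0,\qquad g_{n+1}\le d^kp+d^{2k}g_n^2 .
\]
If $p\le\theta_0:=a\,d^{-3k}/4$, induction gives $g_n\le2d^kp\le a/2$ for all $n$. So the laws of $\sigma(nk)$ under a rare and a common root are at total variation distance at least $a/2$, and the model is reconstructible.

Finally, if $\beta<2(1-\varepsilon)\gamma$, then $t=(1-\varepsilon)t_*$ satisfies $d\lambda^2<1$. The bound is then not sharp.
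\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Let $\mathsf{ts}$ and $\mathsf{tv}$ be the expected numbers of transitions and transversions per unit time in stationarity. Transversions are exactly the jumps that change the sign. Applying \eqref{gap} to $\psi(i,s)=s$ therefore gives $\gamma\le2\,\mathsf{tv}$. Every transition changes the pair, so $\mathsf{ts}\le2\beta p_1p_2\le\beta/2$. If $\mathsf{ts}\ge2\,\mathsf{tv}$, then $\beta\ge4\,\mathsf{tv}\ge2\gamma$.

(b) Here $\beta/\gamma=(\kappa+1)/2$ for every $\theta$. If $\kappa\ge3$, apply part (a) of the Main Theorem. If $\kappa<3$, apply part (b) with $0<\varepsilon<(3-\kappa)/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tamura}]
With $m=2\mu/(1+\lambda)\in(0,1)$, we have $\xi=m/\bigl((1-m)^2\theta(1-\theta)\bigr)$. Both $\mu$ and $m$ increase with $\lambda$ and decrease with $\kappa$, so the same is true of $\Gamma$. By Lemma \ref{lem:tam}, it suffices to check that $\Gamma<1$ at $\lambda=\lambda_d$. There $d\mu_d>1$, and $\Gamma<1$ is equivalent to
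\[
\xi<\frac{4d\mu_d}{(d\mu_d-1)^2},
\]
which rearranges to \eqref{tamcond}.

For $d=2$ and $\kappa=2$, the right side of \eqref{tamcond} is less than $0.058$, while $0.07\cdot0.93=0.0651$. Larger $\kappa$ are covered by the monotonicity of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:open}]
Under either hypothesis $\beta>\gamma$, so the eigenfunctions belonging to the gap of $\Q_0$ are odd. On odd functions, $\Q_0$ acts as a self-adjoint $2\times2$ matrix. Its off-diagonal entries are nonzero because $\omega\ne0$, so the gap is simple.

Put $t_0=\log d/(2\gamma(\Q_0))$. By the Main Theorem or Theorem \ref{thm:tamura}, the channel $e^{t\Q_0}$ is non-reconstructible for all $t\ge t_0$. Thus Lemma \ref{lem:local} applies to each of these channels.

Let $\Delta(\M)$ be the largest total variation distance between two rows of $\M$. Coupling the children one at a time shows that
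\[
\max_{x,y}d_{TV}(W^x_{n+1},W^y_{n+1})\le d\,\Delta(\M)\max_{x,y}d_{TV}(W^x_n,W^y_n).
\]
Choose $t_1>t_0$ with $d\,\Delta(e^{t_1\Q_0})<1$. The quantity $\Delta(e^{t\Q})$ is continuous in $\Q$ and non-increasing in $t$. So every $\Q$ near $\Q_0$ is non-reconstructible for all $t\ge t_1$.

It remains to treat $\log d/(2\gamma(\Q))\le t\le t_1$. The neighborhoods given by Lemma \ref{lem:local} cover the compact arc $\{e^{s\Q_0}:t_0\le s\le t_1\}$. The gap is continuous at $\Q_0$. Hence, for $\Q$ close enough to $\Q_0$, all the remaining channels $e^{t\Q}$ lie in the union of these neighborhoods. They satisfy $d\lambda^2\le1$, so they are non-reconstructible.
\end{proof}

\end{document}
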